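\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ber}{\mathrm{Ber}}
\allowdisplaybreaks

\title{The computational price of rare false alarms\\ in network online change point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stream of independent networks on $n$ nodes is drawn from a stochastic block model with $r$ communities, whose parameters change after an unknown time $\Delta$. We ask how quickly the change can be detected if the probability of ever raising a false alarm is at most $\alpha$, and whether polynomial-time procedures must be slower. Let $\kappa_0$ be the normalised jump size, $\rho$ the sparsity and $L=\log(\Delta/\alpha)$. For $r\le\sqrt n$ and $1\ll L\le n^{1/5}$, the best guarantee of the form $\mbox{delay}\lesssim R/(\kappa_0^2n\rho)$ has
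\[
R\ \begin{cases}
\asymp\min\{\sqrt L,\ \log r\}, & \mbox{with unlimited computation},\\
\lesssim\min\{\sqrt L,\ r\}, & \mbox{in polynomial time},\\
\gtrsim\min\{\sqrt L,\ r^{1-\epsilon}\}, & \mbox{in polynomial time, under the planted clique conjecture},
\end{cases}
\]
for every fixed $\epsilon>0$. There is therefore a computational gap, and the false alarm constraint creates it: the gap opens when $r\to\infty$ and $L\gg\log^2r$.

The hard changes can be detected in polynomial time with vanishing error probabilities, so the usual form of reduction cannot prove this. We show instead that a random graph with many planted independent sets is computationally indistinguishable from one whose edges are almost independent. This also determines, with the sharp constant, the best Type-I error exponent of polynomial-time tests for such graphs. It is attained by counting edges and is polynomially smaller than the exponent of exhaustive search.
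\end{abstract}

\section{Introduction}

Suppose that independent adjacency matrices $A(1),A(2),\ldots$ arrive one at a time. Their mean is $\Theta_1$ up to time $\Delta$ and $\Theta_2$ afterwards, and none of $\Delta$, $\Theta_1$ and $\Theta_2$ is known. A monitoring procedure should stop soon after $\Delta$. If no change occurs, it should stop with probability at most $\alpha$. Such a procedure may run for a long time before anything happens, so each of its decisions must be made at a very small level, roughly $\alpha/\Delta$. This paper is about the computational cost of that requirement.

The study of the detection delay under a false alarm constraint goes back to \cite{lorden} and was developed by \cite{lai}, among many others. For networks, \cite{wyr} and \cite{ek} treat the offline problem, and \cite{ypwr} gave the first minimax analysis of the online problem. With $L=\log(\Delta/\alpha)$, the upper bounds of \cite{ypwr} on the delay are
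\begin{equation}\label{eq-old}
\frac{L\,r}{\kappa_0^2n\rho}\quad\mbox{in polynomial time}\qquad\mbox{and}\qquad\frac{L\,(\log r+r^2/n)}{\kappa_0^2n\rho}\quad\mbox{by exhaustive search.}
\end{equation}
They interpret the difference as a tradeoff between computation and statistical accuracy. Both bounds come from estimating $\Theta_1-\Theta_2$, and for estimation such a tradeoff is expected \citep{glz,lg}.

Detection does not require estimation, however. At a fixed level, a quadratic statistic detects an arbitrary change from about $1/(\kappa_0^2n\rho)$ networks \citep{ggcl}, and block structure is of no help. So \eqref{eq-old} leaves open whether there is any gap at all. We show that there is one, and that it is due to the small level at which an online procedure operates. The quadratic statistic pays a factor $\sqrt L$ for this level, whereas a search over partitions pays $\log r$. Under the planted clique conjecture, no polynomial-time procedure can imitate the search.

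The main obstacle is the following. A reduction from planted clique normally maps the two hypotheses of that problem to the null and the alternative of interest, and concludes that these cannot be told apart. Here they \emph{can} be told apart in polynomial time, with both error probabilities tending to zero. What must be excluded is a Type-I error as small as $\ee^{-L}$, and a polynomial-time reduction may never see an event of such small probability.

\subsection{List of contributions}

\begin{itemize}
\item Our main result, Theorem~\ref{thm-comp}, is a lower bound on the delay of every polynomial-time procedure, conditional on the planted clique conjecture. It is sharp up to a constant if $\sqrt L\le r^{1-\epsilon}$, and up to a factor $r^\epsilon$ otherwise.
\item We determine the unrestricted minimax rate for $r\le\sqrt n$, with no logarithmic slack (Theorem~\ref{thm-upper} and Proposition~\ref{prop-lb}). The procedures improve on both bounds in \eqref{eq-old}.
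\item We give a method for proving hardness at exponentially small levels (Theorem~\ref{thm-pseudo}). It yields an analogue of the Chernoff--Stein lemma for polynomial-time tests (Corollary~\ref{cor-stein}). We know of no earlier planted problem in which the optimal polynomial-time error exponent differs from the statistical one and has been derived exactly from the planted clique conjecture.
\end{itemize}

We write $[n]=\{1,\ldots,n\}$ and let $\mathcal E$ be the set of unordered pairs of nodes, in lexicographic order. A graph is a vector $x\in\{0,1\}^{\mathcal E}$ or, equivalently, a subset of $\mathcal E$. The coordinates before the pair $e$ form $x_{<e}$. The Frobenius, operator, nuclear and entrywise maximum norms are $\|\cdot\|_\F$, $\|\cdot\|_{\mathrm{op}}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$, and $(V,W)=\mathrm{tr}(V^\top W)$. The expectation of $\phi$ under a law $P$ is $P\phi$. The constants $c,C>0$ may change between appearances.

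\section{Methods}\label{sec-methods}

\begin{definition}[Block model networks]
The class $\mathcal B(r,\rho)$ consists of the $n\times n$ matrices $\Theta$ with zero diagonal such that $\Theta_{ij}=Q_{z_iz_j}$ for $i\ne j$, for some $z\in[r]^n$ and some symmetric $Q\in[0,\rho]^{r\times r}$. A network with graphon matrix $\Theta$ has a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\Ber(\Theta_{ij})$, $i<j$.
\end{definition}

Our procedures compare the latest $T$ networks with the $T$ networks before them. Fix a time $t$, a power of two $T\in[2,t/2]$ and a confidence parameter $u\ge1$. Put
\[
J_1=n\sqrt u+u,\qquad J_2=nr+u,\qquad J_3=n\log r+r^2+u,\qquad W=\sum_{l=t-T+1}^t\{A(l)-A(l-T)\}.
\]
Let $\mathcal V(J)$ be the set of symmetric matrices $V$ with zero diagonal, $\|V\|_\F\le1$ and $\|V\|_\infty\le\sqrt{T\rho/J}$. Let $C_1$ be a large absolute constant.

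\begin{definition}[Three window tests]\label{def-tests}\leavevmode
\begin{enumerate}
\item (Quadratic test.) Let $g$ be the largest power of two with $g\le\min\{T/2,1/\rho\}$, and let $h=T/(2g)$. Cut the last $2T$ networks into consecutive runs of length $g$ and take the union of each run, obtaining graphs $\bar A(1),\ldots,\bar A(4h)$. Let $W'$ and $W''$ be the sums of $\bar A(2h+l)-\bar A(l)$ over $1\le l\le h$ and over $h<l\le2h$. Reject if $(W',W'')>C_1(T\rho J_1+u)$.
\item (Convex test.) Reject if $\max\{(V,W):V\in\mathcal V(J_2),\ \|V\|_*\le6\sqrt r\}>C_1\sqrt{T\rho J_2}$.
\item (Scan test.) For $z,z'\in[r]^n$, intersect $\mathcal V(J_3)$ with the span of the matrices in $\mathcal B(r,\rho)$ having membership $z$ or $z'$. Take a minimal $1/2$-net of this set in Frobenius norm, and let $\mathcal N$ be the union of these nets. Reject if $\max_{V\in\mathcal N}(V,W)>C_1\sqrt{T\rho J_3}$.
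\end{enumerate}
\end{definition}

The first test adapts the split-sample statistic of \cite{ggcl}. The unions in it, and the entrywise bounds in the other two tests, control the tails when the networks are sparse. The convex program need only be solved to additive accuracy $\sqrt{T\rho J_2}$, so the first two tests run in polynomial time.

\begin{algorithm}[ht]
\caption{Online detection with a given pair of window tests}\label{alg}
\begin{algorithmic}
\For{$t=4,5,\ldots$}
\For{each power of two $T\in[2,t/2]$}
\State apply both tests at $(t,T)$ with $u=\log(t^3/\alpha)$;
\State if either rejects, stop and output $t$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The output of Algorithm~\ref{alg} is denoted by $\widehat t_{\mathrm{poly}}$ when tests 1 and 2 are used, and by $\widehat t_{\mathrm{scan}}$ when tests 1 and 3 are used.

\section{Theory}

Section~\ref{sec-assume} sets out the model and the hardness assumption. Section~\ref{sec-main} gives the upper bounds and the computational lower bound, and Section~\ref{sec-lb} gives the statistical lower bound. The result on random graphs behind the computational bound is in Section~\ref{sec-pseudo}, and related work is discussed in Section~\ref{sec-comp}. All proofs are in the Appendices.

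\subsection{Assumptions}\label{sec-assume}

\begin{assumption}[Model]\label{as-model}
The networks $A(1),A(2),\ldots$ are independent with graphon matrices in $\mathcal B(r,\rho)$, where $n\ge4$, $2\le r\le n$ and $\log(n)/n\le\rho\le1$. Under $\PP_\Theta$ all graphon matrices equal $\Theta$. Under $\PP_{\Delta,\Theta_1,\Theta_2}$ they equal $\Theta_1$ up to time $\Delta$ and $\Theta_2\ne\Theta_1$ afterwards.
\end{assumption}

Both the communities and the connection probabilities may change. We write
\[
\kappa=\|\Theta_1-\Theta_2\|_\F,\qquad\kappa_0=\frac{\kappa}{n\rho},\qquad L=\log(\Delta/\alpha).
\]
For $\alpha\in(0,1)$, let $\mathcal D(\alpha)$ be the set of possibly randomised stopping times $\widehat t$ such that $\PP_\Theta(\widehat t<\infty)\le\alpha$ for all $\Theta\in\mathcal B(r,\rho)$.

Computational statements concern sequences of problems indexed by $n\to\infty$. A procedure is \emph{polynomial-time} if its decisions up to time $t$ are computed by a randomised circuit of size polynomial in $n$ and $t$. It may thus depend on $r$, $\rho$ and $\alpha$ in any way.

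\begin{assumption}[Planted clique conjecture]\label{as-pc}
Let $K=o(\sqrt n)$. For any randomised circuits of polynomial size, the acceptance probability on $G(n,1/2)$ and that on $G(n,1/2)$ with a clique planted on $K$ uniformly chosen nodes differ by $o(1)$.
\end{assumption}

This is the usual conjecture \citep[see, e.g.,][]{hwx,bb}, stated for circuits.

\subsection{Main results}\label{sec-main}

\begin{theorem}\label{thm-upper}
Under Assumption~\ref{as-model}, let $(\widehat t,R)$ be one of the pairs
\[
\big(\widehat t_{\mathrm{poly}},\ \min\{\sqrt L,\,r\}\big),\qquad\big(\widehat t_{\mathrm{scan}},\ \min\{\sqrt L,\,\log r+r^2/n\}\big).
\]
\begin{itemize}
\item[(i)] (No change point.) We have $\widehat t\in\mathcal D(\alpha)$.
\item[(ii)] (One change point.) There is an absolute constant $C_d$ such that
\begin{equation}\label{eq-guarantee}
\PP_{\Delta,\Theta_1,\Theta_2}\{0<\widehat t-\Delta\le D\}\ge1-\alpha,\qquad\mbox{where}\quad D=C_d\max\Big\{1,\frac{R}{\kappa_0^2n\rho}\Big\},
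\end{equation}
whenever $L\le n$ and $D\le\Delta$.
\end{itemize}
\end{theorem}

The condition $D\le\Delta$ asks for enough data before the change. The next theorem shows that $\widehat t_{\mathrm{poly}}$ is essentially the best polynomial-time procedure. Given a horizon $T$, it produces a large change that remains undetected for $T$ steps.

\begin{theorem}\label{thm-comp}
Let Assumptions~\ref{as-model} and \ref{as-pc} hold, and fix $\epsilon\in(0,1/4]$. Suppose that $r\to\infty$, $L\to\infty$, $L\le n^{1/5}$ and $\Delta\le n^{O(1)}$. Let $T$ be an integer with
\begin{equation}\label{eq-T}
1/\rho\le T\le\min\{\Delta,\sqrt{\Delta/\alpha}\}\qquad\mbox{and}\qquad\min\{\rho T,\log n\}=r^{o(1)}.
\end{equation}
Then for every polynomial-time $\widehat t\in\mathcal D(\alpha)$ and all large $n$, there are $\nu\in[\Delta/2,\Delta]$ and $\Theta_1,\Theta_2\in\mathcal B(r,\rho)$ such that
\[
T\ge\frac{\min\{\sqrt L,\ r^{1-\epsilon}\}}{128\,\kappa_0^2n\rho}\qquad\mbox{and}\qquad\PP_{\nu,\Theta_1,\Theta_2}\{\widehat t-\nu>T\}\ge1-\alpha-o(1).
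\]
\end{theorem}

The second condition in \eqref{eq-T} holds if $T\asymp1/\rho$. It holds for every $T$ if $r$ grows faster than all powers of $\log n$.

Suppose in addition that $r\le\sqrt n$, $L\gg\log^2r$ and $T\to\infty$. Then Theorem~\ref{thm-upper} shows that $\widehat t_{\mathrm{scan}}$ detects the very change given by Theorem~\ref{thm-comp} within $o(T)$ steps. Here are two examples, both with $\rho=n^{-1/2}$, $T=\lceil1/\rho\rceil$ and $\Delta=n^2$.
\begin{itemize}
\item (Long monitoring at an ordinary level.) If $\alpha=0.05$ and $r\asymp\log n$, then every polynomial-time procedure is slower than $\widehat t_{\mathrm{scan}}$ by a factor of order at least $\sqrt{\log n}/\log\log n$.
\item (Very rare false alarms.) If $\alpha=\exp(-n^{1/6})$ and $r\asymp n^{1/4}$, then the factor is at least of order $n^{1/12}/\log n$. In this case the proof uses Assumption~\ref{as-pc} only for $K\le n^{1/2-c}$.
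\end{itemize}

\subsection{A lower bound for all procedures}\label{sec-lb}

\begin{proposition}\label{prop-lb}
Under Assumption~\ref{as-model}, let $T$ be an integer with $1/\rho\le T\le\sqrt{\Delta/\alpha}$. For every $\widehat t\in\mathcal D(\alpha)$ there are $\nu\in[\Delta/2,\Delta]$ and $\Theta_1,\Theta_2\in\mathcal B(r,\rho)$ such that, for an absolute constant $c>0$,
\[
T\ge\frac{c\min\{\sqrt L,\ \log r\}}{\kappa_0^2n\rho}\qquad\mbox{and}\qquad\PP_{\nu,\Theta_1,\Theta_2}\{\widehat t-\nu>T\}\ge1-\alpha-5\ee^{-L/8}.
\]
\end{proposition}

The rates in the abstract follow by taking $T=\lceil C/\rho\rceil$ in the two lower bounds. To be precise, let $\alpha\le1/4$, $\rho^{-2}\ll\Delta\le n^{O(1)}$, $L\le n^{1/5}$ and $r\le\sqrt n$. Consider the smallest order of $R$ for which some member of $\mathcal D(\alpha)$ satisfies \eqref{eq-guarantee} for all jump sizes and all change points in $[\Delta/2,\Delta]$. This order is $\min\{\sqrt L,\log r\}$. Among polynomial-time procedures it lies between $\min\{\sqrt L,r^{1-\epsilon}\}$ and $\min\{\sqrt L,r\}$.

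In particular, there is no gap if $r$ is bounded or if $L\lesssim\log^2r$. The latter includes the case where $r$ is a power of $n$ and $\Delta/\alpha$ is polynomial in $n$, in which the two bounds in \eqref{eq-old} are polynomially far apart.

\subsection{Planted sets at exponentially small levels}\label{sec-pseudo}

Fix $p\in(0,1/2)$ and let $\mathbb Q$ be the law of $G(n,p)$.

\begin{definition}[Many planted sets]
Give the nodes independent labels $z_i\in\{0,1,\ldots,m\}$, where each nonzero label has probability $q=k/n$. The nodes with a given nonzero label form a \emph{group}. Let $\mathbb S$ be the law of $G(n,p)$ after all edges inside groups are deleted.
\end{definition}

The complement of such a graph has $m$ disjoint planted cliques of size about $k$. Put
\[
\lambda=k/\sqrt n,\qquad\eta=mq^2,\qquad s=n\eta=m\lambda^2,
\]
so that $\eta$ is the probability that a given pair lies inside a group. We call $\phi:\{0,1\}^{\mathcal E}\to[0,1]$ \emph{efficient} if, for every fixed $C$, some randomised circuit of polynomial size accepts each input $x$ with probability within $n^{-C}$ of $\phi(x)$.

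\begin{theorem}\label{thm-pseudo}
Let Assumption~\ref{as-pc} hold. Suppose that, for some fixed $C_0>0$,
\begin{equation}\label{eq-range}
\lambda\to0,\qquad\lambda\ge n^{-1/4},\qquad m\le\lambda^{-C_0},\qquad m=o(n^{1/8}).
\end{equation}
Then for large $n$ there is a law $\mathbb F$ of a random graph $Y$ with the following properties.
\begin{itemize}
\item[(i)] For every pair $e$, $\mathbb F(Y_e=1\mid Y_{<e})=p(1-\eta_e)$, where $\eta_e=\eta_e(Y_{<e})$ satisfies $|\eta_e-\eta|\le2\sqrt\lambda\,\eta$.
\item[(ii)] For every efficient $\phi$, $\mathbb S\phi-\mathbb F\phi\to0$.
\end{itemize}
\end{theorem}

This removes the obstacle described in the introduction. Part (ii) is a computational statement about events of constant probability. Part (i) allows a change of measure from $\mathbb F$ to $\mathbb Q$, which applies to events of any probability and involves no computation.

\begin{corollary}\label{cor-stein}
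In the setting of Theorem~\ref{thm-pseudo}, suppose that $s\to\infty$. Fix $\epsilon\in(0,1)$ and let
\[
I=\frac{p\,s^2}{4(1-p)}.
\]
\begin{itemize}
\item[(i)] Every efficient test $\phi$ with $\mathbb Q\phi\le\ee^{-(1+\epsilon)I}$ has power $\mathbb S\phi\to0$.
\item[(ii)] A test based on the number of edges has level at most $\ee^{-(1-\epsilon)I}$ and power tending to one.
\item[(iii)] Exhaustive search has level at most $\ee^{-cpns}$ and power tending to one.
\end{itemize}
\end{corollary}

Since $s=o(n^{1/8})$, the exponent in (iii) exceeds $I$ by a factor of more than $n^{7/8}$.

The proof of Theorem~\ref{thm-pseudo} has three ingredients. First, following \cite{nr}, an efficient test sees a single planted set only through a low-degree polynomial $\ell_q$. Second, $\ell_q$ is close to the density obtained by deleting each edge $e$ with a small probability $b_e$, computed from the connected subgraphs among earlier pairs. Third, because only connected subgraphs enter, the vector $(b_e)$ hardly moves when one set is planted or one round of deletions is made. We can therefore exchange the planted sets for rounds of deletions one at a time, using the same underlying random graph in all $m$ exchanges.

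\subsection{Comparisons with existing work}\label{sec-comp}

Theorem~\ref{thm-upper} replaces the products in \eqref{eq-old} by minima, and $L$ by $\sqrt L$. A square-root dependence on the log-level is familiar from distribution testing \citep{dgpp}. Proposition~3 of \cite{ypwr} states a lower bound of order $\log(1/\alpha)\max\{1,r^2/n\}/(\kappa_0^2n\rho)$. Read as a rate for a given $\Delta$, this is incompatible with the guarantee for the quadratic test, which uses no structure at all (Lemma~\ref{lem-two}). In the proof of that proposition the post-change networks are drawn independently from a mixture, so they do not share one graphon matrix. In Proposition~\ref{prop-lb} the latent structure is drawn once.

The work closest to Theorem~\ref{thm-pseudo} is that of \cite{nr}, which builds on \cite{hs}. They find the optimal advantage of polynomial-time tests for one planted clique. Our Lemma~\ref{lem-low} is a version of their result, and its proof is their argument of applying noise to the high-degree part of a test. \cite{nw} point out that the Paley--Zygmund inequality should simplify this argument. \cite{mw} and \cite{nw} find the optimal tradeoff between the two error probabilities in the spiked Wigner model, when both stay of constant order. In all these settings efficient tests cannot drive both errors to zero. Ours is the regime in which they can, and the question is how fast.

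For many planted cliques, \cite{cpr} give low-degree evidence on the threshold for strong detection, without addressing error exponents. \cite{kvwx} prove hardness of recovery by a reduction that plants all but one of the cliques itself, as ours also does.

Several other ideas are borrowed. Indistinguishability from a law of high entropy is the pseudoentropy of \cite{hill}, and laws such as $\mathbb F$ are the sources of \cite{sv}. The vector $(b_e)$ is an approximate discrete version of the drift of \cite{fol}. That an insensitive map nearly commutes with planting is the theme of \cite{bgp}. The passage from one graph to a stream of networks uses an entrywise kernel in the manner of \cite{mawu} and \cite{hwx}.

\section{Discussions}

We have located the computational gap in online detection of block model changes. It is governed by the false alarm constraint, and for $r\le\sqrt n$ and $L\le n^{1/5}$ it is present exactly when $r\to\infty$ and $L\gg\log^2r$.

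The computational lower bound is conditional on Assumption~\ref{as-pc} and has three further limitations. It loses a factor $r^\epsilon$ when $\sqrt L\ge r$, because we work with subgraphs of bounded size. It requires $L\le n^{1/5}$, because the errors of the $m$ exchanges add up to $m^2n^{-1/4}$. Finally, it concerns horizons $T\ge1/\rho$, over which the union of the observed networks is dense. For larger jumps in sparse networks the upper bounds still hold, but we do not prove a matching lower bound. We have also not determined the statistical rate when $r\gg\sqrt n$ and $L\gg\log^2n$.

\appendix
\section*{Appendices}

Appendix~\ref{app-lem} contains the lemmas and Appendix~\ref{app-proofs} the proofs of the main results.

\section{Technical lemmas}\label{app-lem}

Besides textbook inequalities, we use the following results.
\begin{itemize}
\item[(F1)] A polynomial $f$ of degree at most $D$ in independent uniform signs satisfies $\|f\|_w\le(w-1)^{D/2}\|f\|_2$ for $w\ge2$ \citep[Theorem 9.21]{od}.
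\item[(F2)] A symmetric $n\times n$ matrix with independent $N(0,\sigma_{ij}^2)$ entries on and above the diagonal has expected operator norm at most $C\{\max_i(\sum_j\sigma_{ij}^2)^{1/2}+\max_{ij}\sigma_{ij}\sqrt{\log n}\}$ \citep[Theorem 1.1]{bvh}.
\item[(F3)] Let $Z=\sup_f\sum_if_i(X_i)$, where the $X_i$ are independent and $f$ ranges over a countable class. Suppose that the summands are centred and bounded by $B$, and that each sum has variance at most $\sigma^2$. Then $Z\le2\E Z+C(\sigma\sqrt u+Bu)$ with probability at least $1-\ee^{-u}$ \citep{kr}.
\item[(F4)] For a multinomial vector $(N_i)$ and nonnegative nondecreasing functions $f_i$, we have $\E\prod_if_i(N_i)\le\prod_i\E f_i(N_i)$ \citep{jp}.
\end{itemize}

\subsection{Windows of networks}

\begin{lemma}\label{lem-two}
Suppose that the two windows in Definition~\ref{def-tests} have constant graphon matrices $\Theta,\Theta'\in\mathcal B(r,\rho)$, with $n\rho\ge\log n$, and let $\kappa=\|\Theta'-\Theta\|_\F$. For suitable absolute constants $C_1,C_2$ and each $i\in\{1,2,3\}$, test $i$ rejects with probability at most $\ee^{-u}$ if $\kappa=0$, and with probability at least $1-\ee^{-u}$ if $T\kappa^2\ge C_2\rho J_i$. For $i=1$ this holds for arbitrary graphon matrices with entries in $[0,\rho]$.
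\end{lemma}

\begin{proof}
\textbf{Step 1: the quadratic test.} Taking a union turns an edge probability $\theta$ into $1-(1-\theta)^g\le g\rho$. On $[0,1/g]$ this map has derivative at least $g/\ee$. Hence $\mu=\E\{\bar A(2h+1)-\bar A(1)\}$ satisfies $\|\mu\|_\F\ge g\kappa/\ee$, and $Z=(W',W'')$ has mean $h^2\|\mu\|_\F^2\ge T^2\kappa^2/(4\ee^2)$. The mean is zero if $\kappa=0$. We claim that with probability at least $1-\ee^{-u}$,
\begin{equation}\label{eq-quad}
|Z-\E Z|\le\E Z/2+C(T\rho J_1+u).
\end{equation}
If $h=1$, the products $W'_eW''_e$ are independent, bounded by one, and have second moments at most $(T\rho)^2$. Bernstein's inequality gives \eqref{eq-quad}.

If $h>1$, then $2g>1/\rho$ and so $h<T\rho$. The centred matrices $\widetilde W'$ and $\widetilde W''$ have independent sub-Gaussian entries above the diagonal, with variance proxy $h$, and
\[
Z-\E Z=(\widetilde W',\widetilde W'')+h(\mu,\widetilde W'+\widetilde W'').
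\]
With the required probability, the first term is at most $ChJ_1$ in absolute value by the sub-exponential Bernstein inequality, and the second is at most $Ch^{3/2}\|\mu\|_\F\sqrt u\le\E Z/2+Chu$. This proves \eqref{eq-quad}, and with it the bound on the level.

If $T\kappa^2\ge C_2\rho J_1$, then $\kappa\le n\rho$ gives $T\rho n\ge\sqrt u$, so $u\le T\rho J_1$. The bound on the power now follows from \eqref{eq-quad} for large $C_2$.

\medskip\noindent\textbf{Step 2: levels of the other tests.} For fixed $V\in\mathcal V(J)$ with $J\ge1$, Bernstein's inequality gives
\begin{equation}\label{eq-lin}
\PP\{|(V,W-\E W)|>C\sqrt{T\rho J}\}\le\ee^{-5J}.
\end{equation}
Each span in the scan test has dimension at most $2r^2$, so $\log|\mathcal N|\le2n\log r+2r^2\log5\le4J_3$. A union bound gives the level of the scan test.

If $\kappa=0$, the summands of $W_{ij}$ are symmetric. Given the number $N_{ij}\le T$ of nonzero ones, $W_{ij}$ is a sum of $N_{ij}$ uniform signs. By Jensen's inequality we may replace the signs by Gaussians at the cost of a constant, and (F2) gives
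\[
\E\|W\|_{\mathrm{op}}\le C\,\E\max_i\Big(\sum_jN_{ij}\Big)^{1/2}+C\sqrt{T\log n}\le C\sqrt{Tn\rho}.
\]
Here we used $n\rho\ge\log n$ and that $\sum_jN_{ij}$ is a sum of independent indicators with mean at most $2Tn\rho$. The maximum in the convex test therefore has mean at most $C\sqrt{T\rho nr}$. By (F3) it is at most $C\sqrt{T\rho J_2}$ with probability at least $1-\ee^{-u}$.

\medskip\noindent\textbf{Step 3: their power.} Let $V^*=(\Theta'-\Theta)/\kappa$. If $T\kappa^2\ge\rho J_i$, then $\|V^*\|_\infty\le\rho/\kappa\le\sqrt{T\rho/J_i}$, so $V^*\in\mathcal V(J_i)$. Let $\Pi$ be the coordinate projection onto a uniformly random set of nodes. The matrix $\Pi V^*(\mathrm{Id}-\Pi)$ avoids the diagonal, so it has rank at most $2r$, and its mean is $V^*/4$. Thus $\|V^*\|_*\le4\sqrt{2r}\le6\sqrt r$.

In both tests there is therefore an admissible $V$ with $(V,V^*)\ge1/2$. By \eqref{eq-lin}, $(V,W)\ge T\kappa/2-C\sqrt{T\rho J_i}$ with probability at least $1-\ee^{-u}$. This exceeds the threshold for large $C_2$.
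\end{proof}

The next observation is standard in this area \citep[cf.][]{lai}.

\begin{lemma}\label{lem-window}
If $\widehat t\in\mathcal D(\alpha)$, $\Theta\in\mathcal B(r,\rho)$ and $T\le\sqrt{\Delta/\alpha}$, then $\PP_\Theta(\nu<\widehat t\le\nu+T)\le2\ee^{-L/2}$ for some integer $\nu\in[\Delta/2,\Delta]$.
\end{lemma}

\begin{proof}
The choices $\nu=\Delta-iT$, $0\le i\le\Delta/(2T)$, give at least $\Delta/(2T)$ disjoint events of total probability at most $\alpha$. One of them has probability at most $2\alpha T/\Delta\le2\ee^{-L/2}$.
\end{proof}

\subsection{One planted set}\label{app-one}

In this subsection $d\ge3$ is a fixed integer, $q=\lambda/\sqrt n$, $\lambda\to0$, $\lambda\ge n^{-1/4}$, and $n$ is large. Constants may depend on $d$. Unless stated otherwise, $X$ is uniform on $\{0,1\}^{\mathcal E}$, and norms of functions refer to this law.

For $H\subset\mathcal E$, let $V(H)$ be the set of nodes covered by $H$ and let $v(H)=|V(H)|$. For $v\le4d$ there are at most $Cn^v$ graphs with $v(H)=v$. The functions
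\[
\chi_H=\prod_{e\in H}\chi_e,\qquad\chi_e(x)=1-2x_e,
\]
form an orthonormal basis, and $\widehat\psi(H)=\E\psi(X)\chi_H(X)$. For sets of nodes $S$ and $U$, let $x^S$ be the graph $x$ with all edges inside $S$ deleted. Let $x[U]$ be the random graph that agrees with $x$ on pairs inside $U$ and has fresh uniform values on the other pairs. A \emph{$q$-random set} contains each node independently with probability $q$. For such a set $S$, we have $\E\chi_H(X^S)=q^{v(H)}$.

Define
\[
\ell_q=\sum_{v(H)\le d}q^{v(H)}\chi_H,\qquad\beta_e=\sum_{G\in\mathcal C_e}q^{v(G)}\chi_{G\setminus\{e\}},
\]
where $\mathcal C_e$ is the set of connected graphs $G$ with $v(G)\le d$ whose last edge is $e$. Let $b_e$ be $\beta_e$ clipped to the interval $[(1-\sqrt\lambda)q^2,(1+\sqrt\lambda)q^2]$, and put
\[
b=(b_e)_{e\in\mathcal E},\qquad M=\prod_{e\in\mathcal E}(1+\chi_eb_e).
\]
Each $b_e$ depends only on $x_{<e}$. So $M$ is a probability density, under which edge $e$ has conditional probability $(1-b_e)/2$ given the earlier pairs. Also $\|M\|_2^2\le(1+4q^4)^{n^2/2}\le9$.

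\begin{lemma}[After \citealp{nr}]\label{lem-low}
Let Assumption~\ref{as-pc} hold, let $\psi$ be efficient and let $S$ be a $q$-random set. Then for all large $n$,
\[
|\E\psi(X^S)-\E\ell_q(X)\psi(X)|\le\lambda^{d/5}.
\]
\end{lemma}

\begin{proof}
Averaging over relabellings of the nodes changes neither expectation, so we may assume that $\psi$ is invariant under relabelling. Let $\delta=\lambda^{d/5}$ and $\tau=\sqrt\lambda$, and note that $\tau^d=o(\delta^2)$. Suppose that the bound fails along a subsequence, to which we restrict.

\medskip\noindent\textbf{Step 1.} With $U$ a $\tau$-random set, define
\begin{equation}\label{eq-f}
f(x)=\sum_{v(H)>d}\tau^{v(H)}\widehat\psi(H)\chi_H(x)=\E\psi(x[U])-\sum_{v(H)\le d}\tau^{v(H)}\widehat\psi(H)\chi_H(x).
\end{equation}
The first expression gives $\|f\|_2^2\le\tau^d$, and the second gives $|f|\le Cn^d$. The second also shows that a circuit of polynomial size can estimate $f(x)$ to within $\delta/32$ with probability $1-o(1)$. It samples the first term and stores the $O(n^d)$ coefficients of the second.

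If $S'$ is a $(q/\tau)$-random set, then $\E f(X^{S'})=\sum_{v(H)>d}q^{v(H)}\widehat\psi(H)$. This is the difference in the statement, so it exceeds $\delta$ in absolute value. Moreover $\PP(|S'|>2\sqrt{\lambda n})\le\exp(-n^{3/8}/3)$. By invariance, there is thus an integer $K\le2\sqrt{\lambda n}=o(\sqrt n)$ such that $|\E f(X^{S_0})|\ge\delta/2$ for every set $S_0$ of size $K$. Fix such a set.

\medskip\noindent\textbf{Step 2.} Write $f(x^{S_0})=f_1(x)+f_2(x)$, where $f_1$ collects the basis terms with $v(H)\le d$. Only the first term on the right of \eqref{eq-f} contributes to $f_2$. Let $\psi_U(x)=\psi(x^{S_0\cap U})$. Given $U$, the variable $\psi(x^{S_0}[U])$ has the law of $\psi_U(x[U])$. So for $v(H)>d$,
\[
\widehat f_2(H)=\E\big[\one\{V(H)\subset U\}\widehat\psi_U(H)\big],\qquad\mbox{and hence}\qquad\widehat f_2(H)^2\le\tau^{v(H)}\,\E\widehat\psi_U(H)^2
\]
by the Cauchy--Schwarz inequality. Summing over $H$ gives $\|f_2\|_2^2\le\tau^d=o(\delta^2)$.

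The polynomial $f_1$ has degree at most $d^2$, and $\|f_1\|_2\ge|\E f_1|\ge\delta/2$. By (F1) and the Paley--Zygmund inequality applied to $f_1^2$, we have $\PP(|f_1(X)|\ge\delta/4)\ge9^{-d^2}/2$.

\medskip\noindent\textbf{Step 3.} Accept $x$ when the estimate of $f(x)$ exceeds $\delta/8$ in absolute value. By Markov's inequality, this circuit accepts $X$ with probability $o(1)$ and accepts $X^{S_0}$ with probability at least $9^{-d^2}/2-o(1)$. Applied to the complement of the input graph, it contradicts Assumption~\ref{as-pc}.
\end{proof}

The remaining lemmas are unconditional. Connectedness enters through the following count.

\begin{lemma}\label{lem-count}
Consider the quadruples $(H_1,H_2,H_3,H_4)$ with $v(H_i)\le d$ in which every pair belongs to an even number of the four graphs, $H_2$ and $H_3$ are connected, and $H_i$ shares a node with $H_{i+1}$ for $i=1,2,3$. The sum of $q^{v(H_1)+\cdots+v(H_4)}$ over these quadruples is at most $C/n$.
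\end{lemma}

\begin{proof}
Every node of the union lies in at least two of the graphs. Call it \emph{heavy} if it lies in at least three. Suppose that $V(H_1)\cap V(H_2)$ contains no heavy node. A node in this intersection then lies in neither $H_3$ nor $H_4$, so every edge of $H_2$ at that node is also in $H_1$. Its neighbours in $H_2$ thus belong to the intersection too. As $H_2$ is connected, the intersection is all of $V(H_2)$, which contradicts the fact that $H_2$ meets $H_3$.

So $V(H_1)\cap V(H_2)$ contains a heavy node, and by symmetry so does $V(H_3)\cap V(H_4)$. Either these are two different nodes, or one node lies in all four graphs. In both cases $\sum_iv(H_i)\ge2v+2$, where $v$ is the number of nodes of the union. The sum is therefore at most $\sum_{v\le4d}Cn^vq^{2v+2}\le C/n$.
\end{proof}

\begin{lemma}\label{lem-product}
We have $\|\ell_q-M\|_2\le C(\lambda^d+n^{-1/2})$.
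\end{lemma}

\begin{proof}
\textbf{Step 1: clipping.} The graph $G=\{e\}$ contributes $q^2$ to $\beta_e$, so
\[
\|\beta_e-q^2\|_2^2\le C\sum_{v=3}^dn^{v-2}q^{2v}\le Cq^4\lambda^2.
\]
By (F1),
\begin{equation}\label{eq-clip}
\|\beta_e-b_e\|_4^4\le\frac{\E(\beta_e-q^2)^{4+8d}}{(q^2\sqrt\lambda)^{8d}}\le Cq^8\lambda^{4d}.
\end{equation}

\medskip\noindent\textbf{Step 2: a recursion for $\ell_q$.} Let $\ell_{<e}$ and $\ell_{\le e}$ be the parts of $\ell_q$ formed by graphs whose edges are all $<e$, respectively $\le e$. Define $R_e$ by
\[
\ell_{\le e}-\ell_{<e}=\chi_e\beta_e\ell_{<e}-R_e.
\]
The product $\chi_e\beta_e\ell_{<e}$ is the sum of $q^{v(G)+v(H)}\chi_G\chi_H$ over $G\in\mathcal C_e$ and over graphs $H$ with $v(H)\le d$ and all edges $<e$. A graph with last edge $e$ splits uniquely into the component of $e$ and the rest. So the node-disjoint pairs with $v(G)+v(H)\le d$ give exactly $\ell_{\le e}-\ell_{<e}$.

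It follows that $R_e=R_e'+R_e''$, where $R'_e$ comes from node-disjoint pairs with $v(G)+v(H)>d$, and $R''_e$ from pairs that share a node. The unions $G\cup H$ occurring in the $R'_e$, $e\in\mathcal E$, are all distinct, whence
\[
\sum_e\|R'_e\|_2^2\le\sum_{d<v\le2d}Cn^vq^{2v}\le C\lambda^{2d}.
\]
In the expansion of $\sum_e\|R''_e\|_2^2$, the nonzero terms are indexed by quadruples $(H,G,G',H')$ in which $G$ and $G'$ have the same last edge. These satisfy the conditions of Lemma~\ref{lem-count}, so $\sum_e\|R''_e\|_2^2\le C/n$.

\medskip\noindent\textbf{Step 3: comparison.} Let $M_{<e}$ and $M_{\le e}$ be the partial products of $M$. Put $D_{<e}=\ell_{<e}-M_{<e}$ and $D_{\le e}=\ell_{\le e}-M_{\le e}$. This sequence starts at zero, and
\[
D_{\le e}-D_{<e}=\chi_eb_eD_{<e}+\chi_e(\beta_e-b_e)\ell_{<e}-R_e.
\]
The right side is $\chi_e$ times a function of $x_{<e}$, so it is orthogonal to $D_{<e}$. By (F1), $\|\ell_{<e}\|_4\le C\|\ell_q\|_2\le C$. With $b_e\le2q^2$ and \eqref{eq-clip}, we get
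\[
\|D_{\le e}\|_2^2\le(1+12q^4)\|D_{<e}\|_2^2+Cq^4\lambda^{2d}+3\|R_e\|_2^2.
\]
Since $|\mathcal E|q^4\le1$, iterating over $e$ completes the proof.
\end{proof}

The next lemma shows that $b$ is stable under any perturbation that is sufficiently spread out. The perturbation may depend on the graph.

\begin{lemma}\label{lem-stable}
Let the law of $X$ have a density of norm $\|\cdot\|_2$ at most $3$ with respect to the uniform law. Let $X'$ be obtained by flipping the coordinates of $X$ in a random set $\Xi\subset\mathcal E$. Suppose that, for a copy $\Xi'$ of $\Xi$ that is conditionally independent given $X$,
\[
\E\{(1+|\Xi\cap\Xi'|)^{2d^2}\mid X\}\le C\quad\mbox{almost surely}.
\]
Then $\E\|b(X')-b(X)\|^2\le Cn^{-1/2}$, where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{\mathcal E}$.
\end{lemma}

\begin{proof}
Clipping is a contraction, so it suffices to treat $\beta=(\beta_e)$. For $F\subset\mathcal E$ with $1\le|F|\le d^2$, set
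\[
\zeta_F=(-2)^{|F|}\one\{F\subset\Xi\},\qquad B_{eF}=\sum_{G\in\mathcal C_e:\,F\subset G\setminus\{e\}}q^{v(G)}\chi_{G\setminus\{e\}}(X).
\]
Expanding $\chi_H(X')=\chi_H(X)\prod_{f\in H}(1-2\cdot\one\{f\in\Xi\})$ gives $\beta(X')-\beta(X)=B\zeta$. With $\Sigma=\E(\zeta\zeta^\top\mid X)$,
\[
\E(\|B\zeta\|^2\mid X)=(B^\top B,\Sigma)\le\|B^\top B\|_\F\,\|\Sigma\|_\F.
\]
If $\zeta'$ is built from $\Xi'$, then $|\zeta^\top\zeta'|\le4^{d^2}(1+|\Xi\cap\Xi'|)^{d^2}$. Hence $\|\Sigma\|_\F^2=\E\{(\zeta^\top\zeta')^2\mid X\}\le C$. Next,
\[
\|B^\top B\|_\F^2=\sum_{e,e',F,F'}B_{eF}B_{eF'}B_{e'F'}B_{e'F}
\]
expands into terms $\prod_{i=1}^4q^{v(G_i)}\chi_{G_i}(X)$ with connected $G_i$, because $\chi_e^2=\chi_{e'}^2=1$. Here $G_1$ and $G_2$ share $e$, $G_2$ and $G_3$ share $F'$, and $G_3$ and $G_4$ share $e'$. A quadruple determines $e$ and $e'$, and occurs for at most $4^{d^2}$ choices of $(F,F')$. By Lemma~\ref{lem-count}, the mean of $\|B^\top B\|_\F^2$ under the uniform law is at most $C/n$. The Cauchy--Schwarz inequality gives $\E\|B^\top B\|_\F\le Cn^{-1/2}$ under the law of $X$.
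\end{proof}

\section{Proofs of main results}\label{app-proofs}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
At time $t$ at most $t$ tests are run. If there is no change, Lemma~\ref{lem-two} bounds the probability of ever stopping by $\sum_{t\ge4}t\cdot\alpha/t^3\le\alpha/3$. This proves (i), and also bounds the probability of $\widehat t\le\Delta$ in (ii).

For (ii), let $T$ be the smallest power of two with $T\ge\max\{2,CR/(\kappa_0^2n\rho)\}$, so that $T\kappa^2\ge C\rho nR$. For large $C_d$ we have $T\le D\le\Delta$. At time $t=\Delta+T$, the two windows have graphon matrices $\Theta_1$ and $\Theta_2$, and $u\le\log(8\Delta^3/\alpha)\le6L$. Since $L\le n$,
\[
J_1\lesssim n\sqrt L,\qquad J_2\lesssim nr,\qquad J_3\lesssim n\log r+r^2.
\]
For large $C$, Lemma~\ref{lem-two} shows that one of the two tests in use rejects with probability at least $1-\ee^{-u}\ge1-\alpha/64$.
\end{proof}

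\begin{proof}[Proof of Theorem~\ref{thm-pseudo}]
Fix an integer $d\ge5C_0+5$ and use the notation of Appendix~\ref{app-one}. Constants may depend on $d$ and $p$.

\medskip\noindent\textbf{Step 1: intermediate laws.} For a graph $x$, labels $z$ and $0\le j\le m$, let $\Gamma_j(x,z)$ be the law with independent edges in which the pair $e$ is present with probability
\[
2p\,x_e\{1-b_e(x)\}^j\,\one\{e\mbox{ is not inside a group of }z\}.
\]
Let $\mathbb H_j$ be the mixture of $\Gamma_j(X,z)$ over uniform $X$ and independent labels $z$ with $m-j$ groups, each nonzero label having probability $q$. Then $\mathbb H_0=\mathbb S$. We take $\mathbb F=\mathbb H_m$.

Under $\mathbb F$, given $(X_{<e},Y_{<e})$, the edge $e$ has probability $p(1-b_e)^m$. Since $\eta\le\sqrt\lambda$,
\[
(1-2\sqrt\lambda)\eta\le mb_e(1-mb_e/2)\le1-(1-b_e)^m\le mb_e\le(1+\sqrt\lambda)\eta.
\]
Averaging over $X_{<e}$ proves (i). For (ii), we show that
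\begin{equation}\label{eq-hybrid}
\max_{0\le j<m}|\mathbb H_j\phi-\mathbb H_{j+1}\phi|\le C(\lambda^{d/5}+mn^{-1/4}).
\end{equation}
This suffices, because $m\lambda^{d/5}\le\lambda\to0$ and $m^2n^{-1/4}\to0$.

Let $j=j(n)$ attain the maximum. From now on $z$ has $m-j-1$ groups, $U=\{i:z_i=0\}$, and $\psi_z(x)=\Gamma_j(x,z)\phi$. All nonzero edge probabilities above lie in $[p,2p]\subset(0,1)$. Hence, for $y,y'\in[0,2q^2]$ and $0\le i\le m$,
\begin{equation}\label{eq-kl}
\mathrm{KL}\big(\Ber\{2p(1-y)^i\},\ \Ber\{2p(1-y')^i\}\big)\le Cm^2(y-y')^2.
\end{equation}

\medskip\noindent\textbf{Step 2: moving one group into the graph $X$.} Let $S$ be an independent $q'$-random set, where $q'=q/\{1-(m-j-1)q\}=q\{1+O(mq)\}$. Form $z^+$ from $z$ by making $S\cap U$ a new group. Then $\mathbb H_j$ is the mixture of $\Gamma_j(X,z^+)$.

The laws $\Gamma_j(X,z^+)$ and $\Gamma_j(X^{S\cap U},z)$ give probability zero to the same pairs. On the other pairs they differ only through $b$. We apply Lemma~\ref{lem-stable} given $z$, with $\Xi$ the set of edges of $X$ inside $S\cap U$. Its condition holds because $|\Xi\cap\Xi'|\le|S\cap S'|^2$ for an independent copy $S'$ of $S$, and $|S\cap S'|$ is binomial with bounded mean. By \eqref{eq-kl} and Pinsker's inequality,
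\begin{equation}\label{eq-s2}
|\mathbb H_j\phi-\E\psi_z(X^{S\cap U})|\le Cm\,\E\|b(X)-b(X^{S\cap U})\|\le Cmn^{-1/4}.
\end{equation}

\medskip\noindent\textbf{Step 3: replacing that group by the density $M$.} Let $\psi(x)=\E\psi_z(x[U])$, where the expectation is over $z$ and the fresh edges. This function is efficient, since $b$ can be evaluated in time $n^{O(d)}$. We have
\[
\E\psi(X^S)=\E\psi_z(X^{S\cap U}),\qquad\E\ell_{q'}(X)\psi(X)=\E\ell_{q',U}(X)\psi_z(X),
\]
where $\ell_{q',U}$ is the part of $\ell_{q'}$ formed by graphs with $V(H)\subset U$. By Lemma~\ref{lem-low}, applied with $q'$, these two quantities differ by at most $C\lambda^{d/5}$. By orthogonality,
\[
\E_z\|\ell_{q',U}-\ell_q\|_2^2\le\sum_{v(H)\le d}\Big[\big\{(q')^{v(H)}-q^{v(H)}\big\}^2+q^{2v(H)}\,\PP\{V(H)\not\subset U\}\Big]\le Cmq.
\]
As $0\le\psi_z\le1$ and $\sqrt{mq}\le mn^{-1/4}$, Lemma~\ref{lem-product} now gives
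\begin{equation}\label{eq-s3}
|\E\psi_z(X^{S\cap U})-\E M(X)\psi_z(X)|\le C(\lambda^{d/5}+mn^{-1/4}).
\end{equation}

\medskip\noindent\textbf{Step 4: turning $M$ into one more round of deletions.} Build $X'$ from $X$ by visiting the pairs in order and deleting a present edge $e$ with probability $b_e(X')$, which depends only on $X'_{<e}$. Then $X'$ has density $M$. Draw $Y$ from $\Gamma_j(X',z)$, so that $\E\phi(Y)=\E M(X)\psi_z(X)$.

Given $(X,z,X'_{<e},Y_{<e})$, a pair $e$ outside the groups is present in $Y$ with probability
\[
2pX_e\{1-b_e(X')\}^{j+1}.
\]
Under $\Gamma_{j+1}(X,z)$ its probability is $2pX_e\{1-b_e(X)\}^{j+1}$. The chain rule and convexity of the Kullback--Leibler divergence, together with \eqref{eq-kl}, give
\[
\E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid X,z),\ \Gamma_{j+1}(X,z)\big)\le Cm^2\,\E\|b(X')-b(X)\|^2.
\]
We bound the right side by Lemma~\ref{lem-stable}, viewing $X$ as a perturbation of $X'$. For fixed $x'$, the probability $\PP(X=x,X'=x')$ is a product of functions of the individual $x_e$. So the coordinates of $X$ are independent given $X'$, and each differs from $X'_e$ with probability at most $b_e(X')/\{1+b_e(X')\}\le2q^2$. The overlap of two conditionally independent sets of flips is thus dominated by a binomial variable with mean $4q^4|\mathcal E|\le2$, and the lemma applies. By Pinsker's inequality,
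\begin{equation}\label{eq-s4}
|\E M(X)\psi_z(X)-\mathbb H_{j+1}\phi|\le Cmn^{-1/4}.
\end{equation}
Adding \eqref{eq-s2}, \eqref{eq-s3} and \eqref{eq-s4} proves \eqref{eq-hybrid}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-stein}]
(i) The likelihood ratio $\Lambda=d\mathbb F/d\mathbb Q$ equals $\prod_e(1+\xi_e)$, where $\xi_e=\eta_e(p-Y_e)/(1-p)$. Under $\mathbb Q$ and given $Y_{<e}$, the variable $\xi_e$ is centred, is bounded by $2\eta=o(1)$, and has variance $\{1+o(1)\}\eta^2p/(1-p)$, uniformly in $e$ and $Y_{<e}$. Let $w=\epsilon/2$. Taylor's formula and successive conditioning give $\mathbb Q\Lambda^{1+w}\le\exp[\{1+o(1)\}w(1+w)I]$. By H\"older's inequality,
\[
\mathbb F\phi\le(\mathbb Q\Lambda^{1+w})^{1/(1+w)}(\mathbb Q\phi)^{w/(1+w)}\le\exp\Big[wI\Big\{1+o(1)-\frac{1+\epsilon}{1+w}\Big\}\Big]\to0.
\]
Theorem~\ref{thm-pseudo}(ii) gives $\mathbb S\phi\to0$.

(ii) Let $N=|\mathcal E|$. Under $\mathbb S$ the number of edges has mean $pN(1-\eta)$ and variance $O(n^2+mk^3)=O(n^2)$. Reject if it is below $pN\{1-(1-\epsilon/3)\eta\}$. As $N\eta\asymp ns\gg n$, the power tends to one. By Bernstein's inequality, the level is at most $\exp[-\{(1-\epsilon/3)^2-o(1)\}I]$.

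(iii) Reject if there are $m$ disjoint independent sets of size $k'=\lceil k/2\rceil$. Since $k\ge n^{1/4}$, the power tends to one, and the level is at most $n^{mk'}(1-p)^{mk'(k'-1)/2}\le\ee^{-cpmk^2}=\ee^{-cpns}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-comp}]
\textbf{Step 1: setup.} Let $R=\min\{\sqrt L,r^{1-\epsilon}\}\to\infty$ and $\omega=\min\{\rho T,\log n\}\ge1$. Choose
\[
p=\frac14,\qquad a=\frac{10^{-4}}{\omega},\qquad\lambda=aR^{-\epsilon/4},\qquad m=\Big\lfloor\frac{R}{8a\lambda^2}\Big\rfloor=\Big\lfloor\frac{R^{1+\epsilon/2}}{8a^3}\Big\rfloor.
\]
Since $R\le n^{1/10}$, $\omega\le\log n$ and $\epsilon\le1/4$, condition \eqref{eq-range} holds with $C_0=6/\epsilon$. Since $\omega=r^{o(1)}$, we have $m\le r^{1-\epsilon/2+o(1)}$, so $m+1\le r$ for large $n$. Moreover
\begin{equation}\label{eq-as}
\lambda\le a\qquad\mbox{and}\qquad R/16\le as\le R/8.
\end{equation}
Put $\theta=\rho/2$, $\delta=\sqrt{a\theta(1-\theta)/T}$ and $\theta'=\theta+\eta\delta$. From $T\ge1/\rho$ we get $\delta\le\theta/2$. Hence $\theta'\in[\rho/2,3\rho/4]$ and $\theta'(1-\theta')\ge\rho/8$. For $i\ne j$ and labels $z$ with $m$ groups, let
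\[
(\Theta_1)_{ij}=\theta,\qquad(\Theta_2^z)_{ij}=\theta'-\delta\,\one\{z_i=z_j\ne0\}.
\]
These matrices belong to $\mathcal B(r,\rho)$. Let $\nu$ be given by Lemma~\ref{lem-window} with $\Theta=\Theta_1$, and let $\mathcal A=\{\nu<\widehat t\le\nu+T\}$.

\medskip\noindent\textbf{Step 2: from one graph to $T$ networks.} Let $P_0=\Ber(\theta')^{\otimes T}$ and $P_1=\Ber(\theta'-\delta)^{\otimes T}$. Write $N$ for the number of ones in a string of length $T$, and let $\widetilde P_1$ be $P_1$ conditioned on
\[
\mathcal G=\{T\theta'-N\le T\delta+\sqrt{6T\rho\omega}\}.
\]
If $\omega=\rho T$, every string is in $\mathcal G$. Otherwise Chernoff's bound gives $P_1(\mathcal G^c)\le n^{-3}$. On $\mathcal G$, using $T\delta^2\le a\rho/2$,
\[
\log\frac{dP_1}{dP_0}\le\frac{\delta(T\theta'-N)}{\theta'(1-\theta')}\le4a+8\sqrt{3a\omega}<0.14.
\]
Hence $\widetilde P_1\le\frac43P_0$, and $P_2=4P_0-3\widetilde P_1$ is a probability distribution.

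Given a graph $Y$, draw independent strings $Z_e\in\{0,1\}^T$, from $\widetilde P_1$ if $Y_e=0$ and from $P_2$ if $Y_e=1$. This kernel has the property that
\begin{equation}\label{eq-kernel}
Y_e\sim\Ber\{(1-y)/4\}\quad\Longrightarrow\quad Z_e\sim(1-y)P_0+y\widetilde P_1,\qquad y\in[0,1].
\end{equation}
Run the procedure on $\nu$ independent networks with graphon matrix $\Theta_1$, followed by the $T$ networks whose entries at $e$ form the string $Z_e$. Let $\phi(Y)$ be the conditional probability of $\mathcal A$. The laws $\widetilde P_1$ and $P_2$ are exchangeable, so each can be sampled from a stored table of $T+1$ probabilities. As $\nu+T\le n^{O(1)}$, the function $\phi$ is efficient.

\medskip\noindent\textbf{Step 3: the procedure does not react to $\mathbb F$.} Let $Y\sim\mathbb F$. By Theorem~\ref{thm-pseudo}(i) and \eqref{eq-kernel}, the law of $Z_e$ given $Z_{<e}$ is $(1-\bar\eta_e)P_0+\bar\eta_e\widetilde P_1$, where $\bar\eta_e=\E(\eta_e\mid Z_{<e})$ satisfies $|\bar\eta_e-\eta|\le2\sqrt\lambda\,\eta$. Replace $\widetilde P_1$ by $P_1$ in each of these conditional laws. This changes the joint law of the strings by at most $1/n$ in total variation.

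The new conditional law is a mixture of $\Ber(\theta+\delta\xi)^{\otimes T}$, where $\xi=\eta-1$ with probability $\bar\eta_e$ and $\xi=\eta$ otherwise. We have $|\xi|\le1$, $|\E\xi|\le2\sqrt\lambda\,\eta$ and $\E\xi^2\le2\eta$. With $\xi'$ an independent copy of $\xi$, the likelihood ratio of this mixture to $\Ber(\theta)^{\otimes T}$ has second moment
\[
\E(1+a\xi\xi'/T)^T\le\E\ee^{a\xi\xi'}\le1+a(\E\xi)^2+a^2(\E\xi^2)^2\le1+8a^2\eta^2,
\]
where we used $\lambda\le a$. By successive conditioning and \eqref{eq-as}, the joint likelihood ratio has second moment at most $\exp(4a^2s^2)\le\ee^{L/16}$ under $\PP_{\Theta_1}$. The Cauchy--Schwarz inequality and the choice of $\nu$ give
\[
\mathbb F\phi\le n^{-1}+\big(\ee^{L/16}\cdot2\ee^{-L/2}\big)^{1/2}\to0.
\]
By Theorem~\ref{thm-pseudo}(ii), $\mathbb S\phi\to0$.

\medskip\noindent\textbf{Step 4: conclusion.} Let $Y\sim\mathbb S$ and condition on the labels $z$. By \eqref{eq-kernel}, the strings are independent, with law $\widetilde P_1$ inside groups and $P_0$ elsewhere. The simulated stream is therefore within $1/n$ in total variation of the first $\nu+T$ networks under $\PP_{\nu,\Theta_1,\Theta_2^z}$. It follows that $\E_z\PP_{\nu,\Theta_1,\Theta_2^z}(\mathcal A)\to0$.

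With probability tending to one, every group has at least $0.9k$ nodes. So there are labels $z$ with this property and with $\PP_{\nu,\Theta_1,\Theta_2^z}(\mathcal A)=o(1)$. For them, $\kappa^2\ge\delta^2mk^2/2=\delta^2ns/2$, and
\[
T\kappa_0^2n\rho=\frac{T\kappa^2}{n\rho}\ge\frac{as\,\theta(1-\theta)}{2\rho}\ge\frac{as}8\ge\frac R{128}.
\]
Finally, the event $\{\widehat t\le\nu\}$ has the same probability as under $\PP_{\Theta_1}$, which is at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-lb}]
\textbf{Step 1: setup.} Replacing $r$ by $\min\{r,\lfloor\sqrt n\rfloor\}$ changes $\log r$ by at most a constant factor, so we may assume $r\le\sqrt n$. In this proof let
\[
k=\lfloor r/2\rfloor,\quad s=c_1\min\{\sqrt L,\log r\},\quad a=sk/n,\quad\theta=\rho/2,\quad\delta=\sqrt{a\theta(1-\theta)/T}.
\]
We take the absolute constant $c_1$ so small that $s^2\le L/8$, $a\le1/8$ and $2s\ee^{s+1}\le\sqrt k/2$. Then $\delta\le\theta$, because $T\ge1/\rho$.

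Let $\Theta_1$ have off-diagonal entries $\theta$, and take $\nu$ from Lemma~\ref{lem-window}. Draw independent uniform signs $\sigma_i$. Draw $z$ uniformly from $[k]^n$, conditioned on no label being used more than $2n/k$ times. The conditioning event has probability at least $1-k\ee^{-n/(3k)}\ge1/2$. For $i\ne j$ set
\[
(\Theta_2)_{ij}=\theta+\delta\sigma_i\sigma_j\one\{z_i=z_j\}.
\]
Then $\Theta_2\in\mathcal B(r,\rho)$ and $\kappa^2\ge\delta^2(n^2/k-n)\ge\delta^2n^2/(2k)$, so $T\kappa_0^2n\rho\ge s/8$.

\medskip\noindent\textbf{Step 2: the second moment.} Let $\Lambda$ be the likelihood ratio of this mixture to $\PP_{\Theta_1}$, for the first $\nu+T$ networks. Let $(\sigma',z')$ be an independent copy of $(\sigma,z)$, let $\tau_i=\sigma_i\sigma'_i$, and let $N_{vw}=|\{i:z_i=v,\,z'_i=w\}|$. Then
\[
\E_{\Theta_1}\Lambda^2\le\E\exp\Big(a\sum_{i<j}\tau_i\tau_j\one\{z_i=z_j,\,z'_i=z'_j\}\Big)=\E\prod_{v,w\in[k]}f(N_{vw}),
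\]
where $f(y)=\E\exp[a\{(\tau_1+\cdots+\tau_y)^2-y\}/2]$. If $ay\le1/2$, comparison with a Gaussian variable gives $f(y)\le\ee^{-ay/2}(1-ay)^{-1/2}\le1+a^2y^2$. If $y\le2n/k$, then $f(y)\le\ee^{ay^2/2}\le\ee^{sy}$. On the range of the $N_{vw}$, the function $f$ is thus bounded by the nondecreasing function
\[
\bar f(y)=1+a^2y^2+\ee^{sy}\one\{ay>1/2\}.
\]
Removing the conditioning costs a factor of four. By (F4), $\E_{\Theta_1}\Lambda^2\le4\{\E\bar f(N)\}^{k^2}$, where $N\sim\mathrm{Bin}(n,k^{-2})$.

Since $k^2\le n$, we have $a^2\E N^2\le2s^2/k^2$. If $ay>1/2$, then $y\ge4$ and
\[
\ee^{sy}\,\PP(N=y)\le\Big(\frac{\ee^{s+1}n}{yk^2}\Big)^y\le\Big(\frac{2s\ee^{s+1}}k\Big)^y\le(2\sqrt k)^{-y}.
\]
These terms sum to at most $k^{-2}$. Therefore $\E_{\Theta_1}\Lambda^2\le4\exp(2s^2+1)$.

\medskip\noindent\textbf{Step 3: conclusion.} By the Cauchy--Schwarz inequality, the mixture gives the event $\{\nu<\widehat t\le\nu+T\}$ probability at most
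\[
\big(4\ee^{2s^2+1}\cdot2\ee^{-L/2}\big)^{1/2}\le5\ee^{-L/8}.
\]
The same bound then holds for some $\Theta_2$ in the support of the prior. As $\widehat t\le\nu$ has probability at most $\alpha$, the proof is complete.
\end{proof}

\end{document}
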